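# Sharp limits for goodness-of-fit tests based on $\lambda$-th power skewness and kurtosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large datasets often call for goodness-of-fit tests at very small significance levels. For the exponential power distribution with fixed shape $\lambda\ge1$, which includes the Laplace and Gaussian cases, Desgagné, Lafaye de Micheaux and Ouimet proposed a score test based on $\lambda$-th-power skewness and kurtosis. We prove a sharp lower bound, on the logarithmic scale, for the level of every test that depends on the data only through these two statistics and has a prescribed power. Against symmetric exponential power alternatives of shape $\lambda(1-\tau/\log n)$, the best such test has efficiency $1$ for $0<\tau\le1$ and $(2\tau-1)/\tau^2$ for $\tau>1$, where efficiency is a ratio of log-levels. Against a fixed symmetric exponential power alternative with heavier tails, it needs a sample of order $\log(1/\alpha)\log\log(1/\alpha)$ as the level $\alpha$ tends to $0$, whereas order $\log(1/\alpha)$ suffices for other tests. We also show that, among critical values of order at most $n$, the $\chi^2_2$ tail approximation is logarithmically correct exactly up to an explicit multiple of $n/\log^2n$. A Huber-type modification of the statistic extends this range to $o(n)$ and attains the lower bound.

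## 1. Introduction

The Gaussian and Laplace distributions are standard models for measurement errors, and the choice between them matters most when rare events are of interest. Both belong to the exponential power family $\mathrm{EPD}_\lambda(\mu,\sigma)$. Desgagné, Lafaye de Micheaux and Ouimet (2023), hereafter DLO, embedded this family in the asymmetric power distribution (APD) of Komunjer (2007) and applied Rao's score test, extending the normality test of Desgagné and Lafaye de Micheaux (2018). This produces a $\lambda$-th-power skewness $S_n$ and a $\lambda$-th-power kurtosis $K_n$. DLO found their limit laws under the null hypothesis and at distance $n^{-1/2}$ from it. They then transformed and combined the two statistics into an omnibus statistic $X^{\mathrm{APD}}$, whose null distribution is numerically very close to $\chi_2^2$ at the usual levels.

Our purpose is to determine how much can be gained by any further transformation, combination or calibration of $S_n$ and $K_n$. Following Bahadur (1971) and Kallenberg (1983), we fix the power and ask for the smallest attainable level. There are three conclusions, valid for each fixed $\lambda\ge1$ with unknown location and scale.

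First, the pair $(S_n,K_n)$ loses information beyond a sharp threshold. Against symmetric APD alternatives approaching the null more slowly than $n^{-1/2}$, it is fully efficient as long as the tail parameter is at least $\lambda(1-1/\log n)$. Below this threshold we find the exact efficiency of the best test based on the pair. Against fixed symmetric APD alternatives with heavier tails, every such test has Bahadur efficiency zero. The bound covers arbitrary measurable, possibly randomized, rejection rules.

Second, the null tail of $X^{\mathrm{APD}}$ departs from the $\chi_2^2$ tail at order $n/\log^2 n$. As a result, the omnibus test also loses efficiency against skewed and light-tailed APD alternatives.

Third, this last loss is avoidable. Replacing the square of the kurtosis $Z$-score by a one-sided Huber (1964) function gives a single statistic that is optimal among tests based on $(S_n,K_n)$, along all APD alternatives approaching the null more slowly than $n^{-1/2}$.

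The mechanism is the classical competition between a collective deviation and one big jump. For sums of independent variables, see Nagaev (1969), Brosset et al. (2020) and, for tails such as $\exp(-x/\log x)$, Denisov et al. (2008, Section 8.5). Chatterjee (2010) studies the corresponding localization on the simplex. Closest to our null calculation is the work of Arenaza et al. (2026) on the entropy of a uniform point of the simplex, which corresponds to $K_n$ for $\lambda=1$ and known location. Using saddle-point approximations, they locate a condensation transition at distance $(\pi^2-9)/(3\log n)$ from the typical entropy. Our threshold agrees with theirs in that case.

On the testing side, Mirakhmedov (2016) and Inglot (2019) compute intermediate efficiencies of particular statistics in settings involving unbounded functions. Desgagné and Ouimet (2025) develop other tests for the EPD and study them under the null and under local alternatives. We are not aware of an earlier bound for all tests based on $(S_n,K_n)$. Such a bound does not follow from tail estimates, because a rejection region can be an arbitrary Borel set. Our proof moves four observations at a time so as to translate $(S_n,K_n)$ while leaving both maximum likelihood estimators unchanged.

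Section 2 contains the definitions and Section 3 the results. Section 4 concludes. All proofs are in the Appendix.

## 2. Background and preliminaries

### 2.1. The null and alternative distributions

Fix $\lambda\ge1$ and let
$$g(y)=\frac{\exp(-|y|^\lambda/\lambda)}{2\lambda^{1/\lambda}\Gamma(1+1/\lambda)}.$$
The null hypothesis states that $X_1,\dots,X_n$ are i.i.d. with density $\sigma^{-1}g((x-\mu)/\sigma)$, for unknown $\mu$ and $\sigma$. We write $\mathbb P_0$ and $\mathbb E_0$ when $(\mu,\sigma)=(0,1)$.

For $\theta=(\theta_1,\theta_2)\in(0,1)\times(0,\infty)$, the APD density is, up to location and scale,
$$f_\theta(x)=\frac{(D_\theta/\lambda)^{1/\theta_2}}{\Gamma(1+1/\theta_2)}\exp\Big(-\frac{D_\theta|x|^{\theta_2}}{\lambda A_\theta(x)}\Big),\qquad D_\theta=\frac{2\theta_1^{\theta_2}(1-\theta_1)^{\theta_2}}{\theta_1^{\theta_2}+(1-\theta_1)^{\theta_2}},$$
where $A_\theta(x)=\theta_1^{\theta_2}$ for $x<0$ and $A_\theta(x)=(1-\theta_1)^{\theta_2}$ for $x\ge0$. The null density $g$ corresponds to $\theta_0=(1/2,\lambda)$.

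### 2.2. The test statistics

Put
$$\varphi(y)=|y|^{\lambda-1}\operatorname{sign}y,\quad w(y)=|y|^\lambda,\quad s(y)=|y|^\lambda\operatorname{sign}y,\quad k(y)=|y|^\lambda\log|y|,$$
with $\varphi(0)=k(0)=0$. Let $\hat\mu,\hat\sigma$ be the null maximum likelihood estimators, $\hat\mu$ being the usual median when $\lambda=1$. The residuals $Y_i=(X_i-\hat\mu)/\hat\sigma$ satisfy, almost surely,
$$\sum_i\varphi(Y_i)=0,\qquad \sum_i w(Y_i)=n.\tag{1}$$
The $\lambda$-th-power skewness and kurtosis are $S_n=n^{-1}\sum_i s(Y_i)$ and $K_n=n^{-1}\sum_i k(Y_i)$. With $\psi$ and $\psi_1$ the digamma and trigamma functions, define the positive constants
$$\kappa=\frac{\lambda+\log\lambda+\psi(1/\lambda)}{\lambda},\quad V_S=1+\lambda-\frac{\lambda^2}{\Gamma(2-1/\lambda)\Gamma(1/\lambda)},\quad V_K=\frac{(1+1/\lambda)\psi_1(1+1/\lambda)-1}{\lambda},$$
and the functions
$$\xi_1=V_S^{-1/2}\Big(s-\frac{\lambda^{1/\lambda}}{\Gamma(2-1/\lambda)}\varphi\Big),\qquad \xi_2=V_K^{-1/2}\big(k-\kappa-(\kappa+1/\lambda)(w-1)\big).$$
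By the information matrix computed in DLO (Section B.3), the functions $1,\varphi,w-1,\xi_1,\xi_2$ are orthogonal in $L^2(g)$, and $\xi_1,\xi_2$ have norm one. With $\xi=(\xi_1,\xi_2)$, equation (1) gives
$$Z_n:=\Big(\frac{S_n}{\sqrt{V_S}},\frac{K_n-\kappa}{\sqrt{V_K}}\Big)=\frac1n\sum_i\xi(Y_i).\tag{2}$$

The omnibus statistic of DLO (Definition 3.7) is
$$X^{\mathrm{APD}}=\frac{nS_n^2}{V_S(1+b_{1,n})}+\frac{16\,n\,\kappa^{3/2}}{V_K(1+b_{3,n})}\Big\{\big(K_n-\tfrac\lambda2S_n^2\big)_+^{1/4}-\kappa^{1/4}(1+b_{2,n})\Big\}^2.$$
We allow any deterministic corrections with $b_{1,n},b_{3,n}\to0$ and $b_{2,n}=O(n^{-1/2})$. This includes all those tabulated by DLO.

**Definition 2.1.** Let $\varepsilon_n=\sqrt{V_K}/\log n$ and
$$J_n(z)=\tfrac12|z|^2-\tfrac12(z_2-\varepsilon_n)_+^2,\qquad z\in\mathbb R^2.$$
The *Huberized statistic* is $T_n=2nJ_n(Z_n)$.

Since $\sqrt n\,\varepsilon_n\to\infty$, we have $T_n=n|Z_n|^2$ with probability tending to one under the null and under the local alternatives of DLO. Hence $T_n$ has the limit laws given in their Theorems 3.3 and 3.10.

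### 2.3. Other definitions and notation

**Definition 2.2.** A sequence of distributions $F_n$ with densities $f_n$ is *regular* if, for some $a>0$ and $p>2\lambda$,
$$a\le f_n\le1/a\ \text{ on }[-3a,3a],\qquad \sup_n\int|x|^pf_n<\infty,\qquad \int\varphi f_n=0,\qquad \int wf_n=1.$$
A fixed distribution $F$ with density $f$ is regular if the constant sequence is. We set $S(F)=\int sf$, $K(F)=\int kf$ and $z(F)=\int\xi f$.

The last two conditions only fix location and scale. After this standardization, every distribution with a positive continuous density and a finite moment of some order $p>2\lambda$ is regular.

**Definition 2.3.** Fix $\beta\in(0,1)$. The *exponent* of a class of tests at $F$ is the supremum of $-\log(\text{level})$ over the tests in the class with power at least $\beta$ against $F^{\otimes n}$. The level is the supremum of the rejection probability over the null hypothesis. We write

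- $\mathcal E_n^{\mathrm{all}}(F)$ for the class of all tests;
- $\mathcal E_n^{SK}(F)$ for the *$(S,K)$-tests*, whose rejection probability is a Borel function of $(S_n,K_n)$, which may depend on $n$ and $F$;
- $\mathcal E_n^{\mathrm{APD}}(F)$ for the tests $\{X^{\mathrm{APD}}\ge c\}$.

The *efficiency* of a class is its exponent divided by $\mathcal E_n^{\mathrm{all}}(F)$.

Throughout, $a_n\sim b_n$ means $a_n/b_n\to1$, and $\gamma$ is Euler's constant.

## 3. Limits of the tests for the $\mathrm{EPD}_\lambda(\mu,\sigma)$

### 3.1. Tail probabilities under the null hypothesis

**Theorem 3.1.** *Let $x_n\to\infty$.*

*(a) If $x_n/n\to0$, then*
$$-\log\mathbb P_0(X^{\mathrm{APD}}\ge x_n)\sim\frac{x_n}2-\frac12\Big(\sqrt{x_n}-\frac{\sqrt{nV_K}}{\log n}\Big)_+^2.$$

*(b) If $x_n/n\to r^2$ with $0<r<\infty$, then*
$$-\log\mathbb P_0(X^{\mathrm{APD}}\ge x_n)\sim d(r)\frac n{\log n},\qquad d(r)=\kappa\Big\{\Big(1+\frac{r\sqrt{V_K}}{4\kappa}\Big)^4-1\Big\}.$$

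*(c) If $x_n/n\to0$, then $-\log\mathbb P_0(T_n\ge x_n)\sim x_n/2$.*

The $\chi_2^2$ tail is $e^{-x/2}$. Thus, for $x_n\to\infty$ with $x_n=O(n)$, it is logarithmically correct for $X^{\mathrm{APD}}$ if and only if $\limsup x_n(\log n)^2/n\le V_K$. Beyond this range it understates the true tail probability.

The threshold can be understood heuristically. One observation with $w(Y_i)=n\delta$ costs about $n\delta/\lambda$ in log-probability and raises $K_n$ by about $\delta(\log n)/\lambda$. The marginal cost of kurtosis therefore cannot exceed $n/\log n$. The marginal cost of a Gaussian deviation reaches this value when $K_n-\kappa=V_K/\log n$.

### 3.2. The lower bound for all $(S,K)$-tests

The next theorem is our main result.

**Theorem 3.2.** *Let $(F_n)$ be regular and put $z_n=z(F_n)$. Assume that $J_n(z_n)\to0$ and $\liminf|z_n|\log n>0$. Then every sequence of $(S,K)$-tests with power at least $\beta$ against $F_n$ has level at least*
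$$\exp\{-(1+o(1))\,nJ_n(z_n)\}.$$
*Tests of the form $\{T_n\ge c_n\}$ attain this bound, so that $\mathcal E_n^{SK}(F_n)\sim nJ_n(z_n)$.*

For the APD family we can compare this with the best unrestricted test, over the whole range between local and fixed alternatives.

**Theorem 3.3.** *Let $\theta_n\to\theta_0$ with $\sqrt n\,|\theta_n-\theta_0|\to\infty$. Let $F_n$ be the standardized APD with parameter $\theta_n$, and put*
$$\zeta_n=\Big(-2\sqrt{V_S}\,(\theta_{n,1}-\tfrac12),\ -\sqrt{V_K}\,(\theta_{n,2}-\lambda)/\lambda\Big).$$
*Then $\mathcal E_n^{\mathrm{all}}(F_n)\sim n|\zeta_n|^2/2$, and location-scale invariant tests attain this exponent. Moreover,*
$$\frac{\mathcal E_n^{SK}(F_n)}{\mathcal E_n^{\mathrm{all}}(F_n)}=1-\frac{(\zeta_{n,2}-\varepsilon_n)_+^2}{|\zeta_n|^2}+o(1),\qquad \frac{\mathcal E_n^{\mathrm{APD}}(F_n)}{\mathcal E_n^{\mathrm{all}}(F_n)}=1-\Big(1-\frac{\varepsilon_n}{|\zeta_n|}\Big)_+^2+o(1).$$
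*The first of these efficiencies is attained by tests based on $T_n$.*

Let $e(\tau)=1$ for $0<\tau\le1$ and $e(\tau)=(2\tau-1)/\tau^2$ for $\tau>1$. Theorem 3.3 gives the following limiting efficiencies, for every $\lambda\ge1$.

| Alternative | $X^{\mathrm{APD}}$ | Best $(S,K)$-test, and $T_n$ |
|---|---|---|
| Heavier tails: $\theta_1=\frac12$, $\theta_2=\lambda(1-\tau/\log n)$ | $e(\tau)$ | $e(\tau)$ |
| Lighter tails: $\theta_1=\frac12$, $\theta_2=\lambda(1+\tau/\log n)$ | $e(\tau)$ | $1$ |
| Skewed: $\theta_1=\frac12\pm\tau\varepsilon_n/(2\sqrt{V_S})$, $\theta_2=\lambda$ | $e(\tau)$ | $1$ |

**Corollary 3.4.** *Let $F$ be a fixed regular distribution.*

*(a) If $S(F)=0$ and $K(F)>\kappa$, then*
$$\mathcal E_n^{SK}(F)\sim\mathcal E_n^{\mathrm{APD}}(F)\sim(K(F)-\kappa)\frac{n}{\log n}.$$
*The least sample size at which some $(S,K)$-test has level at most $\alpha$ and power at least $\beta$ satisfies*
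$$N(\alpha)\sim\frac{\log(1/\alpha)\log\log(1/\alpha)}{K(F)-\kappa}\qquad(\alpha\to0),$$
*whereas $O(\log(1/\alpha))$ observations suffice for an unrestricted test. This case includes every APD with $\theta_1=1/2$ and $\theta_2<\lambda$.*

*(b) If $S(F)\ne0$ or $K(F)<\kappa$, then $\mathcal E_n^{\mathrm{APD}}(F)$ is again of exact order $n/\log n$. However, tests based on $T_n$ have exponent at least $cn$ for some $c>0$ and all large $n$.*

### 3.3. The Laplace and Gaussian cases

For the Laplace test, $\kappa=1-\gamma$ and $V_K=\pi^2/3-3$. The $\chi_2^2$ tail approximation is logarithmically correct up to $(\pi^2/3-3)n/\log^2n$. Against a Gaussian alternative, Corollary 3.4(b) applies, so $T_n$ improves the exponent of $X^{\mathrm{APD}}$ from order $n/\log n$ to at least order $n$.

For the Gaussian test, $\kappa=(2-\log2-\gamma)/2$ and $V_K=(3\pi^2-28)/8$. A Laplace alternative has $K(F)-\kappa=(1-\gamma)/2$. The best test of normality based on second-power skewness and kurtosis therefore needs
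$$N(\alpha)\sim\frac2{1-\gamma}\log(1/\alpha)\log\log(1/\alpha)$$
observations to detect it, and $X^{\mathrm{APD}}$, calibrated at its true level, achieves this.

## 4. Conclusion

Against symmetric heavy-tailed APD alternatives, the test of DLO already has the best efficiency available from $\lambda$-th-power skewness and kurtosis. Beyond the threshold $\lambda(1-1/\log n)$, full efficiency requires a different summary of the data. In the skewed and light-tailed directions, the Huberized statistic removes the loss for APD alternatives approaching the null.

These are first-order statements about logarithms of small probabilities, and convergence may be slow. They are compatible with the accuracy that DLO observed at conventional levels, and we do not claim that $T_n$ is preferable in small samples. We have not treated $\lambda<1$ or determined the optimal constant in Corollary 3.4(b).

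## Appendix. Proofs

The letters $C,c$ denote positive constants independent of $n$. All results about sequences also hold along subsequences, with the same proofs.

### A.1. Preliminary results

Let $H_n(r)=r^2/2-(r-\varepsilon_n)_+^2/2$ for $r\ge0$. For $t=\nabla J_n(z)=(z_1,\min(z_2,\varepsilon_n))$, direct calculation gives
$$|t|^2\le2J_n(z),\qquad t\cdot z=J_n(z)+|t|^2/2,\qquad J_n(z)\ge H_n(|z|).\tag{3}$$
In particular, $\sqrt{2J_n}$ is $1$-Lipschitz. The function $H_n$ is increasing, $H_n(r)/r^2$ is nonincreasing, and $H_n(r)\ge r\min(r,\varepsilon_n)/2$. Hence multiplying $r$ by $1\pm\eta$ multiplies $H_n(r)$ by a factor between $(1-\eta)^2$ and $(1+\eta)^2$.

The definition of $X^{\mathrm{APD}}$ gives, with deterministic bounds on the error terms,
$$\sqrt{X^{\mathrm{APD}}/n}=(1+o(1))|G(Z_n)|+O(n^{-1/2}),\tag{4}$$
where
$$G(z)=\Big(z_1,\ \frac{4\kappa^{3/4}}{\sqrt{V_K}}\Big\{\big(\kappa+\sqrt{V_K}z_2-\tfrac\lambda2V_Sz_1^2\big)_+^{1/4}-\kappa^{1/4}\Big\}\Big).$$
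The map $G$ is continuous, vanishes only at $0$, and satisfies $G(z)=z+O(|z|^2)$ near $0$. Also, $|G(0,d(r)/\sqrt{V_K})|=r$.

**Lemma A.1.** *Let $f_n$ satisfy Definition 2.2, except possibly for $\int wf_n=1$. Let $X_1,\dots,X_{n-1}$ be i.i.d. with density $f_n$, and let $X_n=y_n+O_{\mathbb P}(1)$, where $0\le y_n\le n^{1/\lambda}$. Put $\rho=n^{-1/2}+n^{-1}(1+y_n)^{\lambda-1}\log n$. Then $\hat\mu=O_{\mathbb P}(\rho)$ and, for $u\in\{w,s,k\}$,*
$$\bar u:=\frac1n\sum_iu(X_i-\hat\mu)=\int uf_n+\frac{u(y_n)}n+O_{\mathbb P}(\rho).$$
*In particular, an i.i.d. sample from a regular sequence satisfies $(\hat\mu,\hat\sigma,Z_n)=(0,1,z(F_n))+O_{\mathbb P}(n^{-1/2})$.*

*Proof.* For $0<m\le a$, the function $\varphi(x-m)-\varphi(x)$ is nonpositive, and its Lebesgue integral over $[-2a,2a]$ is at most $-2a^{\lambda-1}m$. Thus
$$\int\{\varphi(x-m)-\varphi(x)\}f_n(x)\,dx\le-cm,\tag{5}$$
and the symmetric inequality holds for $-m$. The function $m\mapsto n^{-1}\sum_i\varphi(X_i-m)$ is nonincreasing and vanishes at $\hat\mu$. Its last term is $O_{\mathbb P}(\rho)$ uniformly for $|m|\le a$. Chebyshev's inequality at $m=\pm M\rho$, with $M$ large, gives $\hat\mu=O_{\mathbb P}(\rho)$.

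Next, $|u'(y)|\le C(1+|y|^\lambda+|\log|y||\,\mathbf 1_{\{|y|\le a\}})$. Since $f_n$ is bounded near zero, for $r\le a$ we get
$$\mathbb E\sup_{|m|\le r}|u(X_1-m)-u(X_1)|\le\int_{-r}^r\mathbb E|u'(X_1+t)|\,dt\le Cr.$$
Markov's and Chebyshev's inequalities now handle the first $n-1$ terms of $\bar u$. For the last term, $u(X_n-\hat\mu)-u(y_n)=O_{\mathbb P}((1+y_n)^{\lambda-1}\log n)$. The final assertion follows by taking $y_n=0$ and using
$$\hat\sigma^\lambda=\bar w,\qquad S_n=\bar s/\bar w,\qquad K_n=\bar k/\bar w-\lambda^{-1}\log\bar w.\tag{6}$$
∎

The next lemma is the standard change of measure behind Stein's lemma.

**Lemma A.2.** *Let $b_n\to\infty$ and $\mathbb Q_n\ll\mathbb P_0$. Suppose that $\log(d\mathbb Q_n/d\mathbb P_0)\le b_n(1+o_{\mathbb P}(1))$ under $\mathbb Q_n$. If $0\le\phi_n\le1$ and $\liminf\mathbb E_{\mathbb Q_n}\phi_n>0$, then $\mathbb E_0\phi_n\ge\exp\{-(1+o(1))b_n\}$.*

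*Proof.* For each $\eta>0$,
$$\mathbb E_0\phi_n\ge e^{-(1+\eta)b_n}\big\{\mathbb E_{\mathbb Q_n}\phi_n-\mathbb Q_n\big(\log(d\mathbb Q_n/d\mathbb P_0)>(1+\eta)b_n\big)\big\}.$$
∎

### A.2. Proof of Theorem 3.1

Call $v:\mathbb R\to\mathbb R^2$ *admissible* if it is continuous away from $0$, its total variation on $[-R,R]$ grows at most polynomially in $R$, and its components are orthogonal to $1,\varphi,w$ in $L^2(g)$. The function $\xi$ is admissible. We use two propositions, which are proved in Section A.3.

**Proposition A.3.** *Let $h_n\to0$ and $nh_n^2\to\infty$. Let $v$ be admissible, $t_n=O(h_n)$ in $\mathbb R^2$, and $b_n=O(h_n^2)$. Suppose that, for some $\eta\in(0,1)$ and all large $n$,*
$$t_n\cdot v(y)\le1+(1-\eta)w(y)/\lambda\quad\text{whenever }w(y)\le n.\tag{7}$$
*Then*
$$\log\mathbb P_0\Big(\frac1n\sum_it_n\cdot v(Y_i)\ge b_n\Big)\le-n\Big\{b_n-\frac12\int(t_n\cdot v)^2g\Big\}+o(nh_n^2).$$

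**Proposition A.4.** *Let $z_n\in\mathbb R^2$ and $h_n=\sqrt{2J_n(z_n)}$, with $z_n$ bounded, $h_n\to0$ and $nh_n^2\to\infty$. There are product laws $\mathbb Q_n$ with the following properties.*

1. *If $\liminf\mathbb Q_n(A_n)>0$, then $\mathbb P_0(A_n)\ge\exp\{-(1+o(1))nh_n^2/2\}$.*
2. *Under $\mathbb Q_n$, $(\hat\mu,\hat\sigma,Z_n)=(0,1,z_n)+O_{\mathbb P}(\rho_n)$, where $\rho_n=o(h_n)$ and $\rho_n\le n^{-1/(2\lambda)}$.*
3. *The first $n-1$ coordinates have a common density $q_n$, with $q_n/g\to1$ uniformly.*

We first show that, whenever $h=h_n\to0$ and $nh^2\to\infty$,
$$\mathbb P_0\{2J_n(Z_n)\ge h^2\}\le\exp\{-(1+o(1))nh^2/2\}.\tag{8}$$
Write $J_n(z)=j_1(z_1)+j_2(z_2)$ with $j_i(0)=0$, and fix an integer $N>2$. Suppose $2J_n(z)\ge h^2$. Move each coordinate towards zero until $j_i$ equals the largest multiple of $h^2/(2N)$ not exceeding $\min(j_i(z_i),h^2/2)$. The resulting point $z^*$ belongs to a set of at most $(2N+1)^2$ points, and
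$$(1-2/N)h^2/2\le J_n(z^*)\le h^2.$$
With $t^*=\nabla J_n(z^*)$, we have $t^*\cdot z\ge t^*\cdot z^*$.

Apply Proposition A.3 with $v=\xi$, $t_n=(1-2\eta)t^*$ and $b_n=t_n\cdot z^*$, for small $\eta>0$. To check (7), note that $t_2^*\le\sqrt{V_K}/\log n$, that $k$ is bounded below, and that $k\le w(\log n)/\lambda$ when $w\le n$. On this set, therefore,
$$t_n\cdot\xi\le(1-2\eta)w/\lambda+Ch(1+w),$$
which implies (7). By (3),
$$b_n-|t_n|^2/2\ge(1-2\eta)J_n(z^*).$$
Take a union bound over $z^*$, then let $\eta\to0$ and $N\to\infty$. This proves (8).

Now put $r_n=\sqrt{x_n/n}$, and fix a small $\eta>0$.

*Part (c).* The upper bound on the probability is (8). For the lower bound, apply Proposition A.4 with $z_n=((1+\eta)r_n,0)$. Then $\mathbb Q_n(T_n\ge x_n)\to1$, and we let $\eta\to0$.

*Part (a).* The claimed exponent is $nH_n(r_n)$, which tends to infinity and is $o(n)$. By (4), for large $n$, $X^{\mathrm{APD}}\ge x_n$ implies $|Z_n|\ge(1-\eta)r_n$. By (3), it then implies $J_n(Z_n)\ge(1-\eta)^2H_n(r_n)$, so (8) gives the upper bound.

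For the lower bound, apply Proposition A.4 with $z_n=(0,(1+\eta)r_n)$. Here $h_n\le|z_n|$, so (4) gives $\mathbb Q_n(X^{\mathrm{APD}}\ge x_n)\to1$. Since $J_n(z_n)\le(1+\eta)^2H_n(r_n)$, the result follows.

*Part (b).* Let $y=d(r)/\sqrt{V_K}$, so that $\varepsilon_ny=d(r)/\log n$. If $J_n(z)<(1-\eta)\varepsilon_ny$, then, uniformly, $z_1=o(1)$ and $-o(1)\le z_2\le(1-\eta)y+o(1)$. On this set, $|G(z)|$ is eventually bounded by a constant smaller than $r$. The upper bound follows from (4) and (8).

For the lower bound, apply Proposition A.4 with $z_n=(0,(1+\eta)y)$. Then $|G(z_n)|$ is a constant larger than $r$, and $J_n(z_n)\sim(1+\eta)d(r)/\log n$. ∎

### A.3. Proofs of Propositions A.3 and A.4

*Proof of Proposition A.3.* Write $h=h_n$ and $t=t_n$. We begin by localizing the estimators. The variables $\varphi(X_i-m)$, for $|m|\le a$, and $w(X_i)$ are uniformly subexponential under $\mathbb P_0$. Minkowski's inequality gives $|\hat\sigma-(n^{-1}\sum_iw(X_i))^{1/\lambda}|\le|\hat\mu|$. By (5) and Bernstein's inequality, for each fixed $M$ and large $n$,
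$$\mathbb P_0\big(\max(|\hat\mu|,|\hat\sigma-1|)>Mh\big)\le Ce^{-cM^2nh^2},\tag{9}$$
with $c$ independent of $M$. Choose $M$ so that $cM^2h^2\ge b_n$.

Fix $\omega>0$. Partition the square $\max(|m|,|\sigma-1|)\le Mh$ into a bounded number of cells of side at most $\omega h$. Take a cell and a point $(m_0,\sigma_0)$ in it, and put $y_0=(x-m_0)/\sigma_0$. For all $(m,\sigma)$ in the cell, $(x-m)/\sigma$ belongs to the closed interval $I(y_0)$ with centre $y_0$ and radius $2\omega h(1+|y_0|)$. Let $\nu$ be the sum of the total variation measures of the components of $v$, and define
$$B(x)=t\cdot v(y_0)+|t|\,\nu(I(y_0)),\qquad L(x)=\min\{B(x),\ 2+(1-\eta/2)w(x)/\lambda\}.$$
By (1), $w(Y_i)\le n$ for every $i$. Hence, for large $n$, condition (7) shows that $t\cdot v(Y_i)\le L(X_i)$ whenever $(\hat\mu,\hat\sigma)$ lies in the cell.

We now estimate $\mathbb E_0e^{L(X_1)}$. At $(m,\sigma)=(0,1)$, the derivatives of $\sigma g(m+\sigma y)$ are $-\varphi g$ and $(1-w)g$, for $y\neq0$. Dominated convergence and the orthogonality conditions give
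$$\mathbb E_0v\Big(\frac{X_1-m_0}{\sigma_0}\Big)=\int v(y)\,\sigma_0g(m_0+\sigma_0y)\,dy=o(h).$$
With $y_0$ evaluated at $x=X_1$, we have $\mathbb P_0(u\in I(y_0))\le C\omega he^{-c|u|}$ for every $u$. By Fubini's theorem, $\mathbb E_0\nu(I(y_0))\le C\omega h$. Thus $\mathbb E_0B(X_1)\le C\omega h^2+o(h^2)$, with $C$ independent of $\omega$.

We have $L\le B$ and $L^2\le B^2$, so
$$e^L\le1+B+\tfrac12B^2e^{L_+}.$$
For $x\ne0$, $B(x)=t\cdot v(x)+o(h)$ and $L_+(x)\to0$. Moreover, $|B|/h$ is bounded by a fixed polynomial in $|x|$, and $e^{L_+}g\le Ce^{-\eta w/(2\lambda)}$. Dominated convergence yields
$$\mathbb E_0e^{L(X_1)}\le1+\tfrac12\int(t\cdot v)^2g+C\omega h^2+o(h^2).$$
Apply Markov's inequality to $\exp\{\sum_iL(X_i)\}$, sum over the cells and add (9). Letting $\omega\to0$ completes the proof. ∎

*Proof of Proposition A.4.* The law $\mathbb Q_n$ combines a slightly tilted sample with one outlier. Put
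$$t=\nabla J_n(z_n),\qquad \delta=\lambda\varepsilon_n(z_{n,2}-\varepsilon_n)_+,\qquad y_n=(n\delta)^{1/\lambda}.$$
Then
$$h_n^2/2=|t|^2/2+\delta/\lambda.\tag{10}$$
We look for a density $q_n$ such that
$$\int\varphi q_n=0,\quad\int wq_n=1-\delta,\quad\int sq_n=\sqrt{V_S}\,t_1-\delta,\quad\int kq_n=\kappa+\sqrt{V_K}\,t_2-\frac{\delta\log\delta}\lambda,\tag{11}$$
where $0\log0=0$.

Let $\Phi$ be the orthonormal vector formed by normalizing $(\varphi,w-1,\xi_1,\xi_2)$ in $L^2(g)$. The conditions (11) read $\int\Phi q_n=c_n$, where
$$c_n=(0,0,t_1,t_2)+O(\delta+\delta|\log\delta|)=(0,0,t_1,t_2)+o(h_n),$$
because $\delta=O(h_n^2)$. Let $\Phi_n$ be $\Phi\mathbf 1_{\{|\Phi|\le h_n^{-1/2}\}}$ minus its mean under $g$. The matrices $M_n=\int\Phi\Phi_n^{\top}g$ and $\int\Phi_n\Phi_n^\top g$ tend to the identity. Define
$$q_n=(1+u_n)g,\qquad u_n=(M_n^{-1}c_n)\cdot\Phi_n.$$
Then $\int u_ng=0$, $\sup|u_n|=O(h_n^{1/2})$ and $\int u_n^2g=|t|^2+o(h_n^2)$. For large $n$, $q_n$ is thus a density satisfying (11) and property 3.

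Under $\mathbb Q_n$, let $X_1,\dots,X_{n-1}$ be i.i.d. with density $q_n$, and let $X_n$ be independent of them and uniform on $[y_n,y_n+1]$. The log-likelihood ratio of the first $n-1$ coordinates has mean $n|t|^2/2+o(nh_n^2)$ and variance $O(nh_n^2)$. That of the last coordinate is at most
$$(y_n+1)^\lambda/\lambda+C=n\delta/\lambda+o(nh_n^2).$$
Property 1 follows from (10) and Lemma A.2.

Finally,
$$\frac{w(y_n)}n=\frac{s(y_n)}n=\delta,\qquad \frac{k(y_n)}n=\sqrt{V_K}\,(z_{n,2}-\varepsilon_n)_++\frac{\delta\log\delta}\lambda.$$
Together with (11), Lemma A.1 and (6), this gives the expansion in property 2. If $\delta=0$, we can take $\rho_n=n^{-1/2}=o(h_n)$. If $\delta>0$, we can take $\rho_n=n^{-1/(2\lambda)}$, which is $o(h_n)$ because then $h_n\ge\varepsilon_n$. ∎

### A.4. Proof of Theorem 3.2

Decrease the constant $a$ of Definition 2.2, if necessary, so that $a\le g\le1/a$ on $[-3a,3a]$. The following proposition, proved in Section A.5, allows us to handle arbitrary rejection regions.

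**Proposition A.5.** *There are constants $r,C>0$ and events $\Omega_l\subset\mathbb R^n$, $l\ge0$, with the following properties.*

1. *Let $\mathbb P$ be the law of an i.i.d. sample whose density lies between $a$ and $1/a$ on $[-3a,3a]$. For every $l\ge1$, every Borel set $B\subset\mathbb R^2$ and every $v\in\mathbb R^2$ with $|v|\le rl/n$,*
$$\mathbb P(Z_n\in B,\ \Omega_l)\le(Cn)^l\,\mathbb P(Z_n\in B+v).\tag{12}$$
2. *If $l_n=o(n)$, then $\Omega_{l_n}$ has probability tending to one under $F_n^{\otimes n}$ and under the laws $\mathbb Q_n$ of Proposition A.4.*

Put
$$h_n^2=2J_n(z_n),\qquad l_n=\lceil n^{1-1/(4\lambda)}\rceil,\qquad R_n=rl_n/n.$$
The sequence $z_n$ is bounded by regularity. By (3) and the hypothesis, $h_n\ge c/\log n$ for large $n$.

Let $\phi_n(Z_n)$ be a test with power at least $\beta$, and set
$$B_n=\{z:\phi_n(z)\ge\beta/2,\ |z-z_n|\le R_n/2\}.$$
Lemma A.1 and Proposition A.5 give $F_n^{\otimes n}(Z_n\in B_n,\Omega_1)\ge\beta/4$ for large $n$.

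We first bound the area $|B_n|$ from below. Apply (12) under $F_n^{\otimes n}$ with $l=1$, and integrate over $|v|\le r/n$. For any law $\mathbb P$, Fubini's theorem gives $\int_{\mathbb R^2}\mathbb P(Z_n\in B_n+v)\,dv=|B_n|$. Therefore
$$|B_n|\ge cn^{-3}.\tag{13}$$

Next, let $A_n=\Omega_{l_n}\cap\{|Z_n-z_n|\le R_n/2\}$, and take the laws $\mathbb Q_n$ associated with $z_n$ in Proposition A.4. Since $\rho_n=o(R_n)$, we have $\mathbb Q_n(A_n)\to1$, and so
$$\mathbb P_0(A_n)\ge\exp\{-(1+o(1))nh_n^2/2\}.\tag{14}$$

Now apply (12) under $\mathbb P_0$ to the set $B_n-v$. For $|v|\le R_n$, it gives
$$\mathbb P_0(Z_n+v\in B_n,\ A_n)\le(Cn)^{l_n}\,\mathbb P_0(Z_n\in B_n).$$
On $A_n$, the whole set $B_n-Z_n$ lies in the disc $\{|v|\le R_n\}$. Integrating over this disc yields
$$|B_n|\,\mathbb P_0(A_n)\le\pi R_n^2(Cn)^{l_n}\,\mathbb P_0(Z_n\in B_n).$$
The level of the test is at least $(\beta/2)\mathbb P_0(Z_n\in B_n)$. Since $l_n\log n=o(n/\log^2n)=o(nh_n^2)$, the lower bound follows from (13) and (14). None of these estimates depends on the choice of $\phi_n$.

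It remains to show that the bound is attained. By Lemma A.1 and the Lipschitz property of $\sqrt{2J_n}$, we have $\sqrt{T_n/n}=h_n+O_{\mathbb P}(n^{-1/2})$ under $F_n^{\otimes n}$. The test $\{T_n\ge(1-\eta)nh_n^2\}$ therefore has power tending to one. By (8), its level is at most $\exp\{-(1-\eta+o(1))nh_n^2/2\}$. Let $\eta$ tend to zero slowly. This last argument uses only regularity, $h_n\to0$ and $nh_n^2\to\infty$. ∎

### A.5. Proof of Proposition A.5

*A local diffeomorphism.* Let $\chi=\varphi$ if $\lambda>1$, and let $\chi(y)=y|y|$ if $\lambda=1$. For $u\in\mathbb R^4$, define
$$\Psi(u)=\sum_{i=1}^4\big(\chi(u_i),w(u_i),s(u_i),k(u_i)\big).$$
The functions $\chi',s'$ are even and $w',k'$ are odd. Both $\chi'/s'$ and $k'/w'$ are strictly monotone on $(0,\infty)$. At $u^\circ=(a,2a,-a,-2a)$, adding and subtracting the columns of opposite points therefore reduces $D\Psi$ to two nonsingular $2\times2$ blocks.

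Choose an open ball $U'$ centred at $u^\circ$, of radius at most $a/2$, on which $\Psi$ is a diffeomorphism and $|\det D\Psi|$ lies between two positive constants. Let $U$ be the concentric open ball of half the radius. Choose $r>0$ so small that
$$\Psi(U)+\big(0,0,b\sqrt{V_S}\,v_1,b\sqrt{V_K}\,v_2\big)\subset\Psi(U')\qquad\text{for all }0\le b\le2,\ |v|\le r.$$

*The events.* Split the first $4\lfloor(n-1)/4\rfloor$ indices into consecutive blocks of four, and write $u_i=x_i-\hat\mu$. Call a block *movable* if its four values $u_i$ form a point of $U$. Let $\Omega_l$ be the open set of samples that have at least $l$ movable blocks and satisfy
$$|\hat\mu|<a/2,\qquad 1/2<\hat\sigma^\lambda<2,\qquad\min_i|u_i|<a/4.$$

Under the laws in property 2, $(\hat\mu,\hat\sigma)\to(0,1)$ in probability. With probability tending to one, some observation lies in $(-a/8,a/8)$, and at least $cn$ blocks of observations fall in a fixed closed cube about $u^\circ$ contained in $U$. These blocks are movable once $|\hat\mu|$ is small enough. This proves property 2.

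*The move.* Fix a block $j$ and $|v|\le r$. For a sample in $\Omega_0$ whose block $j$ is movable, with residual vector $u\in U$, put
$$u'=\Psi^{-1}\Big(\Psi(u)+\hat\sigma^\lambda\big(0,0,\sqrt{V_S}\,v_1,\sqrt{V_K}\,v_2\big)\Big).$$
Replace the four observations by $\hat\mu+u_i'$, and call the resulting map $M$.

This operation preserves $\hat\mu$. For $\lambda>1$, it preserves $\sum_i\varphi(u_i)=0$, which determines $\hat\mu$ uniquely. For $\lambda=1$, the middle order statistics lie within $a/4$ of $\hat\mu$. The moved observations stay on their own sides of $\hat\mu$, at distance more than $a/2$, so the median is unchanged.

The operation also preserves $\sum_iw(u_i)$, and hence $\hat\sigma$. By (6), it translates $Z_n$ by exactly $v/n$. It is injective, since $\hat\mu$, $\hat\sigma$ and then $u$ can be recovered from the image. It maps the samples of $\Omega_l$ whose block $j$ is movable into $\Omega_{l-1}$.

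*Its Jacobian.* Hold the other $n-4$ observations fixed. Suppose first that $\lambda>1$. We may discard the samples with a zero residual. They form a Lebesgue-null set, because $u_i=0$ forces $x_i$ to equal the location estimator of the other observations. On the remaining open set, consider the smooth function of the four block coordinates
$$\Theta=\Big(\hat\mu,\ \sum_{i=1}^nw(u_i),\ \sum_{i=1}^ns(u_i),\ \sum_{i=1}^nk(u_i)\Big).$$
Implicit differentiation gives $\partial\hat\mu/\partial x_i=\varphi'(u_i)/\Lambda$, where $\Lambda=\sum_{i=1}^n\varphi'(u_i)$. Adding multiples of the first row of $D\Theta$ to the other rows shows that
$$\det D\Theta=\det D\Psi(u)/\Lambda.$$
In the coordinates $\Theta$, the map $M$ adds fixed multiples of the second coordinate to the third and fourth. This is a shear, with determinant one. Hence
$$\det DM=\frac{\det D\Psi(u)}{\det D\Psi(u')}\cdot\frac{\Lambda'}{\Lambda},$$
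where $\Lambda'$ is the value of $\Lambda$ after the move. The sums $\Lambda$ and $\Lambda'$ share $n-4$ positive terms, and their other four terms lie in a fixed compact subset of $(0,\infty)$. It follows that $|\det DM|\ge c$.

If $\lambda=1$, then on the domain of $M$ the estimator $\hat\mu$ is the median of the fixed $n-4$ observations, so it is constant. Moreover, $\hat\sigma$ is an affine function of $\Psi_2(u)$. Thus $M$ is again a shear, now in the coordinates $\Psi(u)$, and $\det DM=\det D\Psi(u)/\det D\Psi(u')$. Again $|\det DM|\ge c$.

*Conclusion.* The four observations lie in $[-3a,3a]$ before and after the move, so the joint density changes by a factor of at least $a^8$. By change of variables and Fubini's theorem, $\mathbb P(M(E))\ge c\,\mathbb P(E)$ for every Borel subset $E$ of the domain of $M$. Summing over the possible blocks $j$ gives
$$\mathbb P(Z_n\in B,\ \Omega_l)\le Cn\,\mathbb P(Z_n\in B+v/n,\ \Omega_{l-1})\qquad(l\ge1,\ |v|\le r).$$
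Iterating this inequality $l$ times proves (12). ∎

### A.6. Proof of Theorem 3.3

*Expansion of the alternatives.* Put $\Delta_n=|\theta_n-\theta_0|$, and write the standardized density as $f_n(y)=\sigma_nf_{\theta_n}(\mu_n+\sigma_ny)$. For $\theta$ near $\theta_0$, the formula for $f_\theta$ gives
$$f_\theta(x)\le Ce^{-c|x|^{1/2}},\qquad|\log f_\theta(x)-\log g(x)|\le C|\theta-\theta_0|(1+|x|)^{\lambda+1}.$$
Thus $\int\varphi f_{\theta_n}=O(\Delta_n)$ and $\int wf_{\theta_n}=1+O(\Delta_n)$. The argument for (5) gives $\mu_n=O(\Delta_n)$, and Minkowski's inequality then gives $\sigma_n=1+O(\Delta_n)$. Consequently, $(F_n)$ is regular for large $n$, and $\ell_n=\log(f_n/g)$ satisfies
$$|\ell_n(y)|\le C\Delta_n(1+|y|)^{\lambda+1},\qquad \max(f_n(y),g(y))\le Ce^{-c|y|^{1/2}}.\tag{15}$$

The scores for $(\theta_1,\theta_2)$ at $\theta_0$ are $-2s$ and $-(k-\kappa)/\lambda$. Along any subsequence on which $(\theta_n-\theta_0,\mu_n,\sigma_n-1)/\Delta_n$ converges to $(e_1,e_2,e_3,e_4)$, we therefore have, for $y\ne0$,
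$$\ell_n/\Delta_n\to-2e_1s-e_2(k-\kappa)/\lambda-e_3\varphi-e_4(w-1).$$
By standardization, $\int\varphi(f_n-g)=\int w(f_n-g)=0$. By (15) and dominated convergence, the limit above is orthogonal to $\varphi$ and $w-1$. It must then equal $-2e_1\sqrt{V_S}\,\xi_1-e_2\sqrt{V_K}\,\xi_2/\lambda$. Thus $\ell_n=\zeta_n\cdot\xi+o(\Delta_n)$ pointwise away from zero.

We apply dominated convergence again, using $\int\ell_nf_n=\int(\ell_ne^{\ell_n}-e^{\ell_n}+1)g$ and $0\le\ell e^\ell-e^\ell+1\le\frac12\ell^2\max(1,e^\ell)$. This gives
$$z_n:=z(F_n)=\zeta_n+o(|\zeta_n|),\qquad\int\ell_nf_n\sim|\zeta_n|^2/2,\qquad\int\ell_n^2f_n=O(|\zeta_n|^2).\tag{16}$$

*Unrestricted tests.* By (16), Chebyshev's inequality and Lemma A.2,
$$\mathcal E_n^{\mathrm{all}}(F_n)\le(1+o(1))n|\zeta_n|^2/2.$$
For the reverse inequality, fix a small $\eta>0$. Choose a smooth, compactly supported, admissible $v$ with $\int|v-\xi|^2g\le\eta^2$. To obtain one, approximate $\xi$ by a smooth compactly supported function. Then remove the small inner products with $1,\varphi,w$, using three fixed smooth compactly supported functions biorthogonal to them.

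Consider the invariant test that rejects when
$$\frac1n\sum_i\zeta_n\cdot v(Y_i)\ge(1-2\eta)|\zeta_n|^2.$$
Under $F_n^{\otimes n}$, Lemma A.1 and the smoothness of $v$ give
$$\frac1n\sum_iv(Y_i)=\int vf_n+O_{\mathbb P}(n^{-1/2})=\int v\,(\zeta_n\cdot\xi)\,g+o_{\mathbb P}(|\zeta_n|).$$
Since $\int(\zeta_n\cdot v)(\zeta_n\cdot\xi)g\ge(1-\eta)|\zeta_n|^2$, the power tends to one. Condition (7) holds because $v$ is bounded. By Proposition A.3, minus the logarithm of the level is at least
$$\{1-2\eta-(1+\eta)^2/2-o(1)\}\,n|\zeta_n|^2.$$
Letting $\eta\to0$ proves the first assertion.

*$(S,K)$-tests.* The last paragraph of Section A.4 shows that $T_n$ attains the exponent $(1-o(1))nJ_n(z_n)$. For the converse, we may pass to a subsequence along which either $\liminf|z_n|\log n>0$ or $|z_n|\log n\to0$. In the first case, Theorem 3.2 applies. In the second, $J_n(z_n)=|z_n|^2/2$ eventually, and we use $\mathcal E_n^{SK}\le\mathcal E_n^{\mathrm{all}}$. Hence $\mathcal E_n^{SK}(F_n)\sim nJ_n(z_n)$. Finally, $J_n(z_n)=J_n(\zeta_n)+o(|\zeta_n|^2)$ by (16) and the Lipschitz property of $\sqrt{2J_n}$. This gives the stated efficiency.

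*The omnibus test.* By (4), (16) and Lemma A.1, $X^{\mathrm{APD}}/(n|\zeta_n|^2)\to1$ in probability under $F_n^{\otimes n}$. The critical value $(1-\eta)n|\zeta_n|^2$ therefore gives power tending to one, while $(1+\eta)n|\zeta_n|^2$ gives power tending to zero. Theorem 3.1(a) yields $\mathcal E_n^{\mathrm{APD}}(F_n)\sim nH_n(|\zeta_n|)$, which is the stated formula. ∎

### A.7. Proof of Corollary 3.4

In both cases $z=z(F)\ne0$. Under $F$, Lemma A.1 and (4) give $X^{\mathrm{APD}}/n\to|G(z)|^2>0$ in probability. As in the preceding paragraph, Theorem 3.1(b) then gives
$$\mathcal E_n^{\mathrm{APD}}(F)\sim d(|G(z)|)\,n/\log n.$$

*Part (a).* Here $d(|G(z)|)=K(F)-\kappa$ and $J_n(z)\sim(K(F)-\kappa)/\log n$. The two exponents follow from the last display and Theorem 3.2. Each $\mathcal E_n^{SK}(F)$ is finite because $F^{\otimes n}\ll\mathbb P_0$, so $N(\alpha)\to\infty$. The formula for $N(\alpha)$ follows from
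$$\mathcal E^{SK}_{N(\alpha)-1}(F)\le\log(1/\alpha)\le\mathcal E^{SK}_{N(\alpha)}(F).$$

For the comparison with unrestricted tests, note that $F$ is continuous and is not a null distribution. By the convergence of types theorem, its Kolmogorov distance $\delta$ from the null family is positive. Reject when the empirical distribution function is at distance more than $\delta/2$ from that family. The power tends to one, and the level is at most $2e^{-n\delta^2/2}$ by the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990).

For a symmetric APD, $|X|^{\theta_2}$ is a multiple of a gamma variable with shape $p=1/\theta_2$. Therefore
$$\lambda K(F)=\lambda p\,\psi((\lambda+1)p)-\log\frac{\Gamma((\lambda+1)p)}{\Gamma(p)}=\int_1^{\lambda+1}(u-1)\sum_{j\ge0}\frac{1}{(u+j\theta_2)^2}\,du,$$
by integration by parts and the series for $\psi_1$. Thus $K(F)$ is strictly decreasing in $\theta_2$, and it equals $\kappa$ at $\theta_2=\lambda$. Taking $\lambda=2$ and $p=1$ gives the value $K(F)-\kappa=(1-\gamma)/2$ used in Section 3.3.

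*Part (b).* Now $J_n(z)\ge z_1^2/2+\min(z_2,0)^2/2>0$ for every $n$. For every sufficiently large fixed $j$, the test $\{J_n(Z_n)\ge1/j\}$ has power tending to one. We claim that, for every sufficiently large $j$, its level is at most $e^{-n/(2j)}$ for all large $n$. Otherwise, along a sequence of values $j\to\infty$, we could choose increasing integers $n_j\ge j^2$ at which this bound fails. This would contradict (8) with $h_{n_j}^2=2/j$. ∎
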